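\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}

\title{Hidden Order Can Melt on Cooling: Phase Diagrams of Layered Spin Models Above the Glass Temperature After Low-Rank Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When its weights are read as Ising couplings, a randomly initialized neural network is a multi-layer Sherrington-Kirkpatrick model with a glass temperature $T_g$. Barney, Winer, and Galitski found numerically that training creates a phase with hidden order, which they placed below a single melting line. We determine exactly which sets of temperatures above $T_g$ such a phase can occupy. We fix the depth, let the layers grow in proportion to the number $N$ of neurons, and allow any weight update with bounded operator norm and Frobenius norm $o(\sqrt N)$, however it depends on the initial weights. Order means that the free energy per spin is below its paramagnetic value. First, we prove a lower bound on the width of the ordered phase. For an explicit temperature $T_*$, order at $T>T_*$ forces order at every temperature above $T_g$ between $T_*^2/T$ and $T$. Next, we show that every bounded open set obeying this rule is produced by a local learning rule acting on random patterns. With two or more hidden layers and the same initialization gain in each layer, $T_*>T_g$, so hidden order can melt on cooling and reappear any number of times. A single melting line at $T_c$ is guaranteed precisely when $T_c\ge T_*^2/T_g$. Finally, in a linear network with rapidly growing widths, one large step of backpropagation can create any finite number of separate ordered phases.
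\end{abstract}

\tableofcontents

\section{Introduction}

Spin models have been used to describe neural networks (NNs) since the early work on associative memory~\cite{hopfield,ags}. In that description a stored pattern is an ordered phase, and it competes with the spin glass generated by the random part of the couplings. Barney, Winer, and Galitski~\cite{bwg} applied this picture to the training of feed-forward NNs. They replaced neurons by Ising spins and weights by bonds, identified the untrained NN with a layered Sherrington-Kirkpatrick (SK) model~\cite{sk}, and followed the first instability of the paramagnet with the linearized Thouless-Anderson-Palmer (TAP) equations~\cite{tap}. In their experiments a few eigenvalues leave the spectrum of the bond matrix, the bulk stays in place, and the transition temperature rises from the glass temperature $T_g$ to a larger value $T_c$. Their schematic phase diagram has a paramagnet above $T_c$ and hidden order below it. As they point out, the linearization describes only the vicinity of $T_c$.

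The untrained model is by now well understood. Its annealed region was studied at arbitrary depth in Ref.~\cite{acm}, and its free energy is known at all temperatures~\cite{cim,bm}. Mattis interactions can be included at high temperature~\cite{ci}. In these works any non-glassy part of the Hamiltonian is independent of the Gaussian couplings. A training update is computed from those couplings, and can cancel them along the directions that it learns. We will see that this dependence changes the possible phase diagrams.

This paper asks how far below $T_c$ the phase diagram of Ref.~\cite{bwg} can be continued, and gives the complete answer above $T_g$. We take a fixed number of layers, each holding a positive fraction of the $N$ neurons. We allow every update of bounded operator norm and Frobenius norm $o(\sqrt N)$, which is our asymptotic model of training that leaves the bulk in place. A temperature is called ordered if the free energy per spin is below that of the paramagnet. Let $r_k$ be the limiting sum of the squared initial couplings at a neuron of layer $k$, and define
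\begin{equation}\label{eq:Tstar}
 T_*=\max_k\,(r_{k-1}r_k)^{1/4}.
\end{equation}
We prove that a subset of $(T_g,\infty)$ is the set of ordered temperatures of some update if and only if it is bounded and open and each of its components $(T_-,T_+)$ with $T_->T_g$ satisfies
\begin{equation}\label{eq:rule}
 T_-T_+\le T_*^2 .
\end{equation}

For two layers of spins $T_*=T_g$, and the single melting line is the only possibility. For an NN with at least two hidden layers and the same initialization gain in each layer, $T_*>T_g$. Between these two temperatures the phase diagram can then be prescribed at will, even with a Cantor set of transitions. Fig.~\ref{fig:phase} shows the simplest case. A single melting line is guaranteed exactly when $T_c\ge T_*^2/T_g$, which is $1.295\,T_g$ for the proportions used in Ref.~\cite{bwg}. Our general construction uses the gradient flow of a local learning rule. We also obtain any finite number of ordered windows from one large step of backpropagation, in a linear NN whose widths grow rapidly. In both cases the data are independent of the initial weights.

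The mechanism can be seen in the linearized TAP equations. Suppose that training creates an exact eigenvector of the bond matrix, with eigenvalue $\lambda$, on two layers with $r_k=r$. At inverse temperature $\beta$ the stiffness of this mode is $1-\beta\lambda+\beta^2r$, which is negative only between two temperatures with product $r$. In the SK model $r=T_g^2$, so the lower temperature is lost inside the glass. In a deep NN the outer layers have fewer neighbors, which can pull $T_g^2$ below the value of $r$ in the interior and expose both temperatures.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
 \fill[gray!25] (0,0) rectangle (8,0.8);
 \fill[blue!18] (4.6,0.8) .. controls (3.4,1.1) and (2.6,1.5) .. (2.6,2)
   .. controls (2.6,2.9) and (5,3.7) .. (8,4) -- (8,0.8) -- cycle;
 \draw[thick] (4.6,0.8) .. controls (3.4,1.1) and (2.6,1.5) .. (2.6,2)
   .. controls (2.6,2.9) and (5,3.7) .. (8,4);
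 \draw (0,0.8) node[left] {$T_g$} -- (8,0.8);
 \draw[->] (0,0) -- (8.4,0) node[right] {$t$};
 \draw[->] (0,0) -- (0,4.4) node[above] {$T$};
 \draw[dashed,->] (3.05,3.9) -- (3.05,0.9);
 \node at (1.5,3.2) {paramagnet};
 \node at (5.8,2.2) {hidden order};
 \node at (4,0.4) {not treated here};
\end{tikzpicture}
\caption{Sketch of the phases in the plane of training time and temperature for one pattern of suitable strength, learned as in Section~\ref{ssec:programs}. Cooling along the dashed line first creates the order and then melts it.}
\label{fig:phase}
\end{figure}

Re-entrance itself has a long history. It occurs, sometimes repeatedly, on frustrated and decorated lattices~\cite{vlo,fe,zk}, and in spin-1 models with degenerate interacting states~\cite{ss}. Pei recently proved that ferromagnetic order can be lost on cooling in $p$-spin glasses with $p\ge3$, whereas the corresponding boundary of the SK model is vertical~\cite{pei}. Prescribed sequences of transitions have been constructed for general continuous potentials on symbolic systems~\cite{kqw}. To our knowledge, the constraint~\eqref{eq:rule}, the resulting classification, and the re-entrance of trained layered models are new. Our main tool is a TAP formula valid for all the updates above. The closest results are the single-species theorems of Chen, Panchenko, and Subag~\cite{cps} and of Belius~\cite{belius}, and we borrow the idea of uniform concentration from Refs.~\cite{subag,cps}.

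In Section~\ref{sec:model} we define the model, compare $T_g$ with $T_*$, and establish the TAP formula. In Section~\ref{sec:training} we derive the constraint, introduce the two training programs, and compute their phase diagrams. Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{The spin model of the neural network}\label{sec:model}

The NN has layers $0,\dots,L$ of widths $N_k$, with $L$ fixed and $N_k/N\to\alpha_k>0$ as $N=\sum_kN_k\to\infty$. The $N_k\times N_{k-1}$ matrix $W_k$ holds the weights entering layer $k$. For $\sigma\in\{\pm1\}^N$, with restriction $\sigma^{(k)}$ to layer $k$, the Hamiltonian is
\begin{equation}
 H(\sigma)=-\sum_{k=1}^L\sigma^{(k)}\cdot W_k\sigma^{(k-1)}=-\tfrac12\,\sigma\cdot J\sigma ,
\end{equation}
which defines the symmetric bond matrix $J$. As in Ref.~\cite{bwg}, the initial weights are independent, with law $\mathcal N(0,C_k/N_{k-1})$ in $W_k$. We call $C_k>0$ the gain and write $J_0$ for the initial bond matrix. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Limits and $o(\cdot)$ terms are in probability, and ``with high probability'' means with probability tending to one. Recall that $\|J_0\|$ is bounded by a constant with high probability.

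After training, $J=J_0+\Delta$, where $\Delta$ also couples only adjacent layers. We call $\Delta$ a \emph{low-rank update} if
\begin{equation}\label{eq:lowrank}
 \|\Delta\|\le\text{const with high probability},\qquad \|\Delta\|_F=o(\sqrt N).
\end{equation}
Every bounded update of rank $o(N)$ qualifies. The dependence of $\Delta$ on $J_0$ is arbitrary.

Let $\beta=1/T$ and $Z=\sum_\sigma e^{-\beta H(\sigma)}$. We measure $\log Z$ from its paramagnetic value,
\begin{equation}
 \Phi_N(T)=\frac1N\log Z-f_0,\qquad f_0=\log2+\frac{\beta^2}2\sum_{k=1}^L\alpha_kC_k .
\end{equation}
The model is \emph{paramagnetic} at $T$ if $\Phi_N(T)\to0$. It is \emph{ordered} at $T$ if $\Phi_N(T)>c$ with high probability for some $c>0$. An update has \emph{ordered set} $\mathcal O\subset(T_g,\infty)$ if the model is ordered on $\mathcal O$ and paramagnetic on the rest of $(T_g,\infty)$. For our examples of finite rank we will check that these notions agree with the presence and absence of long-range order.

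\subsection{Two temperatures}

The squared initial couplings of a neuron in layer $k$ sum asymptotically to $C_k$ toward layer $k-1$ and to $a_{k+1}$ toward layer $k+1$, where
\begin{equation}
 a_k=C_k\alpha_k/\alpha_{k-1},\qquad r_k=C_k+a_{k+1},\qquad C_0=a_{L+1}=0 .
\end{equation}
This specifies $T_*$ in Eq.~\eqref{eq:Tstar}. The glass temperature is the point at which the replica Hessian of Ref.~\cite{bwg} stops being positive definite, namely
\begin{equation}\label{eq:Tg}
 T_g^2=\max_{y\in\R^{L+1},\,|y|=1}\ \sum_{k=1}^L2\sqrt{a_kC_k}\;y_{k-1}y_k .
\end{equation}
We use only this formula for $T_g$. To compare the two temperatures, sum the inequalities
\[
 2\sqrt{a_kC_k}\,y_{k-1}y_k\le\sqrt{r_{k-1}r_k}\Big(\frac{a_k}{r_{k-1}}y_{k-1}^2+\frac{C_k}{r_k}y_k^2\Big).
\]
The brackets add up to $|y|^2$, so $T_g\le T_*$. The maximizer in Eq.~\eqref{eq:Tg} can be taken strictly positive, and some positive $y$ makes all $L$ inequalities tight. Hence $T_g=T_*$ if and only if $r_{k-1}r_k$ is independent of $k$. This always holds for $L=1$. It never holds when $L\ge3$ and all $C_k=C$, because then $r_L=C<r_{L-2}$. Table~\ref{tab:temps} gives some values.

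\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
Proportions of the layers & $T_g/\sqrt C$ & $T_*/\sqrt C$\\ \hline
$1:1$ & $1$ & $1$\\ \hline
Equal widths, $L\ge3$ & $[2\cos\frac{\pi}{L+2}]^{1/2}$ & $\sqrt2$\\ \hline
$784:512:512:512:10$ (Ref.~\cite{bwg}) & $1.243$ & $\sqrt2$\\ \hline
$1:A:4A^2$, $A\ge1$ & $(5A)^{1/4}$ & $(4A^2+A)^{1/4}$\\ \hline
\end{tabular}
\caption{The two temperatures when every layer has gain $C$.}
\label{tab:temps}
\end{table}

From now on $T>T_g$. The Gaussian field $h(\tau)=\frac12\tau\cdot J_0\tau$ has covariance $\E h(\tau)h(\tau')=\xi(R)$, where $R_k=\tau^{(k)}\cdot\tau'^{(k)}$ and
\[
 \xi(R)=\sum_{k=1}^L\frac{C_k}{N_{k-1}}R_{k-1}R_k .
\]
Fix $\kappa\in(\beta^2T_g^2,1)$. For large $N$, Eq.~\eqref{eq:Tg} gives
\begin{equation}\label{eq:kappa}
 \beta^2|\xi(R)|\le\frac\kappa2\sum_{k}\frac{R_k^2}{N_k}\qquad\text{for all }R\in\R^{L+1}.
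\end{equation}
If the $R_k$ are independent and $\E e^{tR_k}\le e^{t^2(N_k+O(1))/2}$ for all real $t$, a Hubbard-Stratonovich transformation shows that
\begin{equation}\label{eq:subg}
 \E\exp\Big(\frac{\kappa'}2\sum_k\frac{R_k^2}{N_k}\Big)=O(1)\qquad\text{for every fixed }\kappa'<1 .
\end{equation}
We will combine these two estimates through the quadratic replica coupling of Guerra and Toninelli~\cite{gt}, in the following form.

\begin{lemma}\label{lem:gt}
Let $\nu$ be a probability measure on a finite set, and let $X$ be a centered Gaussian field on that set whose covariance satisfies $|c(\sigma,\sigma')|\le B(\sigma,\sigma')$. For $\rho>0$ put
\[
 Y=\E_\nu e^{X(\sigma)-c(\sigma,\sigma)/2},\qquad \Lambda=\log\E_{\nu\otimes\nu}e^{(1+\rho)B}.
\]
Let $\langle\cdot\rangle$ be the average over independent replicas drawn with the weights in $Y$. Then $-\E\log Y\le e^{1/\rho}\Lambda$ and $\rho\,\E\langle B\rangle\le e^{1/\rho}\Lambda$.
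\end{lemma}

\begin{proof}
Replace $X$ by $\sqrt tX$ and $c$ by $tc$, for $0\le t\le1$, and let $F(t)=\Lambda-2\E\log Y_t$. Gaussian integration by parts gives $F'(t)=\E\langle c(\sigma,\sigma')\rangle_t\le\E\langle B\rangle_t$. Two applications of Jensen's inequality give
\[
 \rho\,\E\langle B\rangle_t\le\E\log\langle e^{\rho B}\rangle_t\le\log\E_{\nu\otimes\nu}e^{tc+\rho B}-2\E\log Y_t\le F(t).
\]
Thus $F'\le F/\rho$ and $F(1)\le e^{1/\rho}\Lambda$, which implies both claims.
\end{proof}

\subsection{The Thouless-Anderson-Palmer free energy}

Since $\Delta$ may be any function of $J_0$, we cannot average over the disorder. We need a formula that holds for all updates at once. Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and collect the entropy and the Onsager term in
\begin{equation}
 \psi(m)=\sum_{i=1}^N\big[\log2-I(m_i)\big]+\frac{\beta^2}2\,\xi\big((N_k-|m^{(k)}|^2)_k\big).
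\end{equation}

\begin{proposition}\label{prop:tap}
For $T>T_g$ and every low-rank update,
\begin{equation}\label{eq:tap}
 \log Z=\max_{m\in[-1,1]^N}\Big[\frac\beta2\,m\cdot Jm+\psi(m)\Big]+o(N).
\end{equation}
In particular, taking $m=0$ gives $\Phi_N(T)\ge-o(1)$.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$ and then a large constant $K$, which may depend on $\delta$. We write $\omega$ for quantities that tend to zero with $\delta$ and do not depend on $K$ or $N$. All estimates are for large $N$. For a measure $\nu$ on $\{\pm1\}^N$ with entropy $\cS(\nu)$, mean $m_\nu$ and covariance matrix $\Gamma_\nu$, the Gibbs variational principle reads
\begin{equation}\label{eq:gibbs}
 \log Z=\max_\nu\Big[\cS(\nu)+\frac\beta2\,m_\nu\cdot Jm_\nu+\frac\beta2\tr(J\Gamma_\nu)\Big].
\end{equation}

\emph{Reduction to small covariance.} We use the pinning argument of Refs.~\cite{montanari,rt}, applied to free energies as in Ref.~\cite{jkr}. Draw $\sigma$ from the Gibbs measure, and choose sites $j,i_1,\dots,i_n$ independently and uniformly, with $n=\lceil\delta N\rceil$. The mutual informations between $\sigma_j$ and $\sigma_{i_t}$ given $\sigma_{i_1},\dots,\sigma_{i_{t-1}}$ sum over $t$ to at most $\log2$. By Pinsker's inequality, the squared covariance of two spins is at most twice their mutual information. So there is a set of fewer than $n$ sites such that, after conditioning on their spins, the average of $\|\Gamma\|_F^2$ is at most $2N/\delta$. By Markov's inequality, some value of these spins has probability at least $2^{-n}$ and gives $\|\Gamma\|_F^2\le4N/\delta$. At this conditional measure the bracket in Eq.~\eqref{eq:gibbs} is at least $\log Z-n\log2$.

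At a cost $\delta N$ we may therefore restrict the maximum to $\|\Gamma_\nu\|_F\le K\sqrt N$. For all such measures,
\begin{equation}\label{eq:dropDelta}
 |\tr(\Delta\Gamma_\nu)|\le K\sqrt N\,\|\Delta\|_F=o(N).
\end{equation}

\emph{A net of magnetizations.} Let $\ell=\lceil4/\delta\rceil$. Consider all ways of dividing each layer into at most $\ell$ blocks and assigning to each block the average of some $\pm1$ configuration on it. This gives $e^{O(N)}$ vectors $\bar m$, constant on blocks. Grouping coordinates by their values shows that every $m\in[-1,1]^N$ is within $\delta\sqrt N$ of one of them. Define
\[
 \Psi(\bar m)=\max\Big\{\cS(\nu)+\frac\beta2\tr(J_0\Gamma_\nu):\ |m_\nu-\bar m|\le\delta\sqrt N,\ \|\Gamma_\nu\|_F\le K\sqrt N\Big\}.
\]
Moving $m$ by $\delta\sqrt N$ changes $m\cdot Jm$ and $\psi(m)$ by at most $\omega N$. In view of Eq.~\eqref{eq:dropDelta}, it suffices to prove that with high probability
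\begin{equation}\label{eq:uniform}
 |\Psi(\bar m)-\psi(\bar m)|\le\omega N\qquad\text{for all }\bar m .
\end{equation}
This statement no longer involves $\Delta$. As a function of the standard Gaussian variables in $J_0$, each $\Psi(\bar m)$ is Lipschitz with constant $O(K)$. It therefore differs from its median by more than $\delta N$ with probability at most $2e^{-c\delta^2N^2/K^2}$, which allows a union bound over the net. We need only show that, for a fixed $\bar m$, each side of Eq.~\eqref{eq:uniform} holds with probability at least $3/4$.

Put $\tau=\sigma-\bar m$ and $V(\tau)=\E h(\tau)^2$. For every $\nu$ allowed in $\Psi(\bar m)$,
\begin{equation}\label{eq:centered}
 \E_\nu h(\tau)=\tfrac12\tr(J_0\Gamma_\nu)+O(\|J_0\|\delta^2N),\qquad
 |\tau^{(k)}|^2=N_k-|\bar m^{(k)}|^2-2\,\bar m^{(k)}\cdot\tau^{(k)} .
\end{equation}

\emph{Upper bound.} Let $P$ be the product measure with mean $(1-\delta)\bar m$. The variable $Y=\E_Pe^{\beta h(\tau)-\beta^2V(\tau)/2}$ has mean one, so $Y\le10$ with probability at least $9/10$. For every $\nu$, the variational principle gives
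\[
 \cS(\nu)+\beta\,\E_\nu h(\tau)\le\log Y-\E_\nu\log P+\frac{\beta^2}2\E_\nu V(\tau).
\]
The term $-\E_\nu\log P$ is affine in $m_\nu$, with slopes at most $\frac12\log(2/\delta)$ in absolute value, and equals $\cS(P)$ when $m_\nu=(1-\delta)\bar m$. For allowed $\nu$ it is thus within $\omega N$ of the entropy term of $\psi(\bar m)$. Moreover
\[
 \E_\nu|\bar m^{(k)}\cdot\tau^{(k)}|\le\delta N+(N\|\Gamma_\nu\|)^{1/2}\le2\delta N .
\]
By Eq.~\eqref{eq:centered}, $\frac{\beta^2}2\E_\nu V$ is then within $\omega N$ of the Onsager term. This proves the upper bound.

\emph{Lower bound.} Let $\nu_0$ be uniform on the configurations whose block averages are exactly $\bar m$. On its support $\bar m^{(k)}\cdot\tau^{(k)}=0$, so $V$ is constant, and Stirling's formula gives
\[
 \cS(\nu_0)+\beta^2V/2=\psi(\bar m)-O(\log N).
\]
Take two independent samples from $\nu_0$. A block of $n$ sites with $s$ up spins contributes $4(M-\E M)$ to $\tau\cdot\tau'$, where $M$ is the number of common up spins. We bound it by Serfling's martingale argument~\cite{serfling}. We may assume $0<s<n$. Given the first sample, reveal the up spins of the second in random order. The $j$th increment of the conditional mean of $M$ lies in an interval of length $(n-s)/(n-j)$, and
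\[
 \sum_{j=1}^s\Big(\frac{n-s}{n-j}\Big)^2\le1+\frac{(n-s)(s-1)}{n-1}\le\frac{n+3}4 .
\]
Hoeffding's lemma yields $\E e^{4t(M-\E M)}\le e^{t^2(n+3)/2}$. The blocks are independent, so the overlaps $R_k=\tau^{(k)}\cdot\tau'^{(k)}$ satisfy Eq.~\eqref{eq:subg}.

Apply Lemma~\ref{lem:gt} to $\nu_0$ with $X=\beta h(\tau)$, $B=\frac\kappa2\sum_kR_k^2/N_k$ and $(1+\rho)\kappa<1$. Then $\Lambda=O(1)$. Let $\nu\propto\nu_0e^{\beta h(\tau)}$. Since $\E(\log Y)_+\le\E Y=1$, Markov's inequality shows that, for large $K$, with probability at least $9/10$,
\[
 \log Y\ge-K,\qquad \|\E_\nu\tau\tau^T\|_F^2=\langle(\tau\cdot\tau')^2\rangle\le K^2N .
\]
The matrix $\E_\nu\tau\tau^T$ is the sum of the positive semidefinite matrices $\Gamma_\nu$ and $(m_\nu-\bar m)(m_\nu-\bar m)^T$. Hence $\|\Gamma_\nu\|_F$ and $|m_\nu-\bar m|^2$ are both at most $K\sqrt N$, and $\nu$ is allowed. Finally,
\[
 \cS(\nu)+\beta\,\E_\nu h(\tau)=\cS(\nu_0)+\beta^2V/2+\log Y\ge\psi(\bar m)-O(\log N).
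\]
With Eq.~\eqref{eq:centered} this completes the proof of Eq.~\eqref{eq:uniform}. Letting $\delta\to0$ proves the proposition.
\end{proof}

\section{Phases after training}\label{sec:training}

\subsection{The width of the ordered phase}

We first show that hidden order must survive a definite amount of cooling. The argument converts any magnetization at one temperature into a magnetization that is at least as favorable at a lower one. It does not linearize, so it also covers first-order transitions.

\begin{theorem}\label{thm:reflect}
Let $T_g<T'\le T$ with $TT'\ge T_*^2$. For every low-rank update,
\[
 \Phi_N(T')\ge\Phi_N(T)-o(1).
\]
In particular, order at $T$ implies order at $T'$.
\end{theorem}

\begin{proof}
Write $I(x)=x^2/2+I_4(x)$, where $I_4(x)=\sum_{j\ge2}x^{2j}/(2j(2j-1))$ increases with $|x|$. By Proposition~\ref{prop:tap}, $N\Phi_N(T)=\max_m\mathcal G_\beta(m)+o(N)$, where
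\begin{multline}
 \mathcal G_\beta(m)=\beta\sum_{k=1}^Lm^{(k)}\cdot W_km^{(k-1)}
 +\frac{\beta^2}2\sum_{k=1}^L\frac{C_k}{N_{k-1}}|m^{(k-1)}|^2|m^{(k)}|^2\\
 -\frac12\sum_{k=0}^L(1+\beta^2r_k)|m^{(k)}|^2-\sum_iI_4(m_i).
\end{multline}
Let $m$ be a maximizer. Each term of the first sum is nonnegative, since reversing $m$ on layers $k,\dots,L$ changes the sign of the $k$th term and nothing else. With $\beta'=1/T'$, define
\[
 m'^{(k)}=s_km^{(k)},\qquad s_k=\Big(\frac{1+\beta^2r_k}{1+\beta'^2r_k}\Big)^{1/2}\le1 .
\]
Compare $\mathcal G_{\beta'}(m')$ with $\mathcal G_\beta(m)$. The third sum is unchanged, and $\sum_iI_4$ does not increase. The $k$th terms of the first and second sums are multiplied by $\chi_k=\beta's_{k-1}s_k/\beta$ and $\chi_k^2$, respectively. Now $\chi_k^2=p_k(T)/p_k(T')$, where
\[
 p_k(T)=T^2+r_{k-1}+r_k+\frac{r_{k-1}r_k}{T^2},\qquad
 p_k(T)-p_k(T')=(T^2-T'^2)\Big(1-\frac{r_{k-1}r_k}{T^2T'^2}\Big)\ge0 .
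\]
So all $\chi_k\ge1$, and $\mathcal G_{\beta'}(m')\ge\mathcal G_\beta(m)$.
\end{proof}

The rest of this section shows that Theorem~\ref{thm:reflect} cannot be improved as a constraint on the phase diagram.

\subsection{The training programs}\label{ssec:programs}

We use two training programs. The first is a delta rule of the kind used for associative memories~\cite{do}. Choose a layer $j$ with $r_{j-1}r_j=T_*^4$. Take independent, uniformly random orthonormal families $u_1,\dots,u_p$ in layer $j-1$ and $v_1,\dots,v_p$ in layer $j$, independent of $J_0$. For rates $\eta_\mu>0$ and strengths $\lambda_\mu>0$, let the weights follow the gradient flow of
\begin{equation}
 \frac12\sum_{\mu=1}^p\eta_\mu\big(|Ju_\mu-\lambda_\mu v_\mu|^2+|Jv_\mu-\lambda_\mu u_\mu|^2\big).
\end{equation}
The rule is local, in that a weight changes according to the patterns and errors at its two ends. With $D=\sum_\mu\eta_\mu(u_\mu u_\mu^T+v_\mu v_\mu^T)$ the flow is
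\[
 \dot J=-DJ-JD+2\sum_\mu\eta_\mu\lambda_\mu(u_\mu v_\mu^T+v_\mu u_\mu^T),
\]
and its solution is
\begin{equation}\label{eq:flow}
 J(t)=e^{-tD}J_0e^{-tD}+\sum_\mu\lambda_\mu\theta_\mu(u_\mu v_\mu^T+v_\mu u_\mu^T),\qquad\theta_\mu=1-e^{-2\eta_\mu t}.
\end{equation}
The flow writes each pattern into the couplings and erases $J_0$ along it. In the limit $u_\mu+v_\mu$ is an exact eigenvector, as the planted state is in the Wishart ensemble of Ref.~\cite{hamze}.

The second program is backpropagation in the linear NN $x\mapsto W_2W_1x$. We take one gradient step of unit size, in both layers at once, on the loss $\frac12\sum_\mu|W_2W_1x_\mu-y_\mu|^2$. A single large step is a common model of early feature learning~\cite{ba}. The examples are
\[
 x_\mu=\sqrt{\eta_\mu}\,e_\mu,\qquad y_\mu=\sqrt{\eta_\mu}\,\gamma_\mu f_\mu ,
\]
where $(e_\mu)$ and $(f_\mu)$ are uniformly random orthonormal families, independent of each other and of $J_0$. In terms of the residuals $\zeta_\mu=\gamma_\mu f_\mu-W_2W_1e_\mu$, the step is
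\begin{equation}\label{eq:step}
 W_1\to W_1+\sum_\mu\eta_\mu W_2^T\zeta_\mu e_\mu^T,\qquad
 W_2\to W_2+\sum_\mu\eta_\mu\zeta_\mu(W_1e_\mu)^T .
\end{equation}

\subsection{The nature of the transitions}

Both programs lead to weights of the following form, up to an error $o(1)$ in operator norm:
\begin{equation}\label{eq:form}
 W_k=U_kK_kU_{k-1}^T+\hat Q_kG_k\hat P_k .
\end{equation}
Here $U_k$ is a uniformly random $N_k\times d_k$ matrix with orthonormal columns, which we call the frame of layer $k$, and $G_k$ has the law of the initial $W_k$. All these matrices are independent, and $d=\sum_kd_k\le\sqrt N$. The $K_k$ are deterministic with bounded norm. The map $\hat P_k$ acts on the frame $U_{k-1}$ as a deterministic diagonal matrix $P_k$ with entries in $[0,1]$, and is the identity on the orthogonal complement. The map $\hat Q_k$ acts in the same way on $U_k$ through a matrix $Q_k$. For $x=(x_0,\dots,x_L)$ with $x_k\in\R^{d_k}$, we define the Landau form
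\begin{multline}\label{eq:landau}
 \cL(x)=|x|^2-2\beta\sum_kx_k\cdot K_kx_{k-1}\\
 +\beta^2\sum_k\Big[a_k\big(|x_{k-1}|^2-|P_kx_{k-1}|^2\big)+C_k\big(|x_k|^2-|Q_kx_k|^2\big)\Big].
\end{multline}
The last line is the cost of having erased the random couplings. It vanishes for random patterns that are simply added to $J_0$, and then $\cL$ can lose positivity only once. We now show that the sign of $\cL$ decides the phase, so that no first-order transition intervenes.

\begin{proposition}\label{prop:landau}
Let the weights have the form~\eqref{eq:form}, and let $T>T_g$.
\begin{enumerate}
\item[(i)] If $\cL\ge0$ for all large $N$, the model is paramagnetic.
\item[(ii)] If $\min_{|x|=1}\cL(x)\le-c<0$ for all large $N$, the model is ordered.
\end{enumerate}
If $d$ is bounded, the Gibbs average $\langle(\sigma\cdot\sigma'/N)^2\rangle$ tends to zero in case (i), and exceeds a positive constant with high probability in case (ii).
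\end{proposition}

\begin{proof}
An error $o(1)$ in operator norm multiplies each Boltzmann weight by $e^{o(N)}$. This affects none of the estimates below, so we take Eq.~\eqref{eq:form} to be exact. Put
\[
 x_k(\sigma)=U_k^T\sigma^{(k)}/\sqrt N,\qquad X(\sigma)=\beta\sum_k\sigma^{(k)}\cdot\hat Q_kG_k\hat P_k\sigma^{(k-1)} .
\]
Given the frames, $X$ is Gaussian with covariance
\begin{equation}\label{eq:cov}
 c(\sigma,\sigma')=\beta^2\sum_k\frac{C_k}{N_{k-1}}\big(\sigma^{(k-1)}\cdot\hat P_k^2\sigma'^{(k-1)}\big)\big(\sigma^{(k)}\cdot\hat Q_k^2\sigma'^{(k)}\big).
\end{equation}
We have $|\hat Q_k\sigma^{(k)}|^2=N_k-N(|x_k|^2-|Q_kx_k|^2)$ with $x=x(\sigma)$, and likewise for $\hat P_k$. Expanding $c(\sigma,\sigma)$ gives, uniformly in $\sigma$,
\begin{equation}\label{eq:weight}
 -\beta H(\sigma)=X(\sigma)-\tfrac12c(\sigma,\sigma)+N\Big[f_0-\log2+\tfrac12|x|^2-\tfrac12\cL(x)+\mathcal R(x)+o(1)\Big].
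\end{equation}
By Eq.~\eqref{eq:kappa}, the quartic remainder obeys $0\le\mathcal R(x)\le\frac\kappa4\sum_k|x_k|^4/\alpha_k$.

(i) For fixed $\sigma$, the vectors $x_k(\sigma)$ are independent, with densities proportional to
\[
 \big(1-N|x_k|^2/N_k\big)_+^{(N_k-d_k-2)/2}.
\]
The normalizing constants are $e^{O(d\log N)}=e^{o(N)}$. Since $\log(1-u)\le-u-u^2/2$, the joint density is at most
\[
 \exp\Big(-N\Big[\tfrac12|x|^2+\tfrac14\sum_k|x_k|^4/\alpha_k\Big]+o(N)\Big).
\]
As $\kappa<1$, the quartic term here outweighs $\mathcal R$. Let $Z(\Omega)$ be the part of $Z$ with $x(\sigma)\in\Omega$. Averaging first over the $G_k$ and then over the frames, we find for some $c_1>0$
\begin{equation}\label{eq:annealed}
 \frac1N\log\E Z(\Omega)\le f_0+\sup_{x\in\Omega}\Big[-\tfrac12\cL(x)-c_1|x|^4\Big]+o(1).
\end{equation}
If $\cL\ge0$, Markov's inequality gives $\Phi_N\le o(1)$. The reverse inequality follows from Proposition~\ref{prop:tap}, because the $W_k$ are a low-rank update of the $G_k$.

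(ii) Choose a deterministic unit vector $x^*$ with $\cL(x^*)\le-c$, and put $w^{(k)}=\sqrt NU_kx_k^*$. Each $w^{(k)}$ is uniform on a sphere of radius at most $\sqrt N$, so $\sum_iw_i^6=O(N)$ with high probability. We condition on such frames. For small $\varepsilon>0$, let $P$ be the product measure with means $m_i=\tanh(\varepsilon w_i)$. The constants below do not depend on $\varepsilon$. We have
\[
 |m-\varepsilon w|=O(\varepsilon^3\sqrt N),\qquad \sum_k\E_P|U_k^T(\sigma-m)^{(k)}|^2\le d .
\]
For a suitable constant $K$ and large $N$, the event $|x(\sigma)-\varepsilon x^*|\le K\varepsilon^3$ therefore has $P$-probability at least $1/2$. Let $\nu$ be $P$ conditioned on it. On this event
\[
 -\log P(\sigma)=\sum_i\log\big(2\cosh\varepsilon w_i\big)-\varepsilon w\cdot\sigma=N\big[\log2-\varepsilon^2/2+O(\varepsilon^4)\big].
\]
Using $Z\ge\frac12\E_\nu[e^{-\beta H}/P]$ and Eq.~\eqref{eq:weight}, we obtain
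\begin{equation}\label{eq:lower}
 \Phi_N\ge\frac{c\varepsilon^2}2-O(\varepsilon^4)-o(1)+\frac1N\log Y,\qquad Y=\E_\nu e^{X(\sigma)-c(\sigma,\sigma)/2}.
\end{equation}
Let $R_k=\sigma^{(k)}\cdot\sigma'^{(k)}-|m^{(k)}|^2$. Under $P\otimes P$ these variables satisfy Eq.~\eqref{eq:subg}, by Hoeffding's lemma. On the support of $\nu\otimes\nu$, each factor in Eq.~\eqref{eq:cov} differs from the corresponding $R_k$ by $O(\varepsilon^2N)$. By Eq.~\eqref{eq:kappa}, for any fixed $\kappa'\in(\kappa,1)$ we may take
\[
 B=\frac{\kappa'}2\sum_k\frac{R_k^2}{N_k}+O(\varepsilon^4N)
\]
in Lemma~\ref{lem:gt}. With $(1+\rho)\kappa'<1$ and $\nu\otimes\nu\le4P\otimes P$, this gives $\E\log Y\ge-O(1+\varepsilon^4N)$. The function $\log Y$ is $O(\sqrt N)$-Lipschitz in the standard Gaussian variables, so it is within $o(N)$ of its mean. For small $\varepsilon$, Eq.~\eqref{eq:lower} now proves order.

It remains to treat the overlap when $d$ is bounded. In case (ii), Eq.~\eqref{eq:annealed} and the lower bound on $\Phi_N$ show that $\{|x(\sigma)|\le\delta\}$ has exponentially small Gibbs weight for small $\delta$. The trace of $\langle\sigma\sigma^T\rangle$ over the span of the frames is then at least $\delta^2N/2$. Hence
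\[
 \langle(\sigma\cdot\sigma')^2\rangle=\|\langle\sigma\sigma^T\rangle\|_F^2\ge\delta^4N^2/(4d).
\]
In case (i), Eq.~\eqref{eq:annealed} shows that $\{|x(\sigma)|>\delta\}$ has exponentially small weight for every $\delta>0$. For two configurations outside this set, and given the frames, Eqs.~\eqref{eq:kappa}, \eqref{eq:cov} and \eqref{eq:weight} bound the mean product of their Boltzmann weights by
\[
 4^{-N}\exp\Big(2Nf_0+O(\delta^2N)+\frac\kappa2\sum_k\frac{(\sigma^{(k)}\cdot\sigma'^{(k)})^2}{N_k}\Big).
\]
By Eq.~\eqref{eq:subg} with $\kappa'>\kappa$, the sum over pairs with $|\sigma\cdot\sigma'|\ge\varepsilon N$ is at most $e^{N[2f_0+O(\delta^2)-c_2\varepsilon^2]}$ for some $c_2>0$. For $\delta$ small compared with $\varepsilon$, this is exponentially smaller than $Z^2$.
\end{proof}

\subsection{The possible phase diagrams}

The weights~\eqref{eq:flow} have the form~\eqref{eq:form}, with frames $(u_\mu)$ and $(v_\mu)$ and with diagonal entries $e^{-\eta_\mu t}$ in the matrices $P_k$ and $Q_k$ that act on them. The Landau form is a sum of one term for each pattern,
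\[
 (1+\beta^2\theta_\mu r_{j-1})x^2+(1+\beta^2\theta_\mu r_j)y^2-2\beta\lambda_\mu\theta_\mu xy ,
\]
where $x$ and $y$ are the coordinates along $u_\mu$ and $v_\mu$. This term takes negative values exactly when
\begin{equation}\label{eq:window}
 (T^2+\theta_\mu r_{j-1})(T^2+\theta_\mu r_j)<\lambda_\mu^2\theta_\mu^2T^2 .
\end{equation}
Given $0<T_-<T_+$, the choice
\begin{equation}\label{eq:choice}
 \theta_\mu=\frac{T_-T_+}{T_*^2},\qquad\lambda_\mu^2\theta_\mu^2=T_-^2+T_+^2+\theta_\mu(r_{j-1}+r_j)
\end{equation}
turns Eq.~\eqref{eq:window} into $T_-<T<T_+$. The only restriction is $\theta_\mu\le1$, and this is the constraint~\eqref{eq:rule}. We arrive at our main result.

\begin{theorem}\label{thm:main}
Fix the depth $L$, the proportions $\alpha_k$ and the gains $C_k$. A set $\mathcal O\subset(T_g,\infty)$ is the ordered set of some low-rank update if and only if it is bounded and open and every component $(T_-,T_+)$ with $T_->T_g$ satisfies $T_-T_+\le T_*^2$.

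Every such set is produced by the flow~\eqref{eq:flow} at $t=1$. If it has $p<\infty$ components, $p$ patterns suffice, and there is long-range order in the sense of Proposition~\ref{prop:landau} at $T>T_g$ exactly when $T\in\mathcal O$.
\end{theorem}

\begin{proof}
Suppose that $\mathcal O$ is an ordered set. Since $\|J\|$ is bounded with high probability, $\Phi_N$ is Lipschitz in $\beta\in(0,1/T_g)$ uniformly in $N$, so $\mathcal O$ is open. If $T\ge\|J\|$, then $I(x)\ge x^2/2$ shows that the maximum in Eq.~\eqref{eq:tap} is at $m=0$, so $\mathcal O$ is bounded. If a component had $T_->T_g$ and $T_-T_+>T_*^2$, some $T$ in it would satisfy $TT_-\ge T_*^2$. Theorem~\ref{thm:reflect} would give $T_-\in\mathcal O$, which is impossible.

Conversely, enumerate the components of a set with the stated properties. If one of them is $(T_g,T_+)$, lower its left endpoint to $\min(T_g,T_*^2/T_+)$. All the intervals now satisfy Eq.~\eqref{eq:rule}, and their union above $T_g$ is still $\mathcal O$. Assign a pattern to each of the first $\lfloor\sqrt N/2\rfloor$ intervals, or to all of them if there are fewer, with parameters~\eqref{eq:choice}. If $\theta_\mu<1$, use the rate $\eta_\mu=-\frac12\log(1-\theta_\mu)$. If $\theta_\mu=1$, use $\eta_\mu=\log N$, which makes an error $o(1)$ in operator norm. The products $\lambda_\mu\theta_\mu$ are bounded because $\mathcal O$ is, so the update has bounded norm and rank $O(\sqrt N)$.

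At a temperature $T>T_g$ outside $\mathcal O$, every term of $\cL$ is nonnegative. At $T\in\mathcal O$ one fixed term, present for all large $N$, has a negative direction. Proposition~\ref{prop:landau} completes the proof.
\end{proof}

This tells us when the highest transition temperature determines the rest of the diagram.

\begin{corollary}
Let $T_c>T_g$. If $T_c\ge T_*^2/T_g$, the only ordered set of a low-rank update with supremum $T_c$ is $(T_g,T_c)$. If $T_c<T_*^2/T_g$, there are such ordered sets with any positive number of components, including infinitely many.
\end{corollary}

\begin{proof}
In the first case every $T'\in(T_g,T_c)$ has $T'T_c>T_*^2$, and we apply Theorem~\ref{thm:reflect} to an ordered temperature $T$ close to $T_c$. In the second case choose $T_1$ with $T_g<T_1<\min(T_c,T_*^2/T_c)$. Then $T_1<T_*$, so Theorem~\ref{thm:main} allows the union of $(T_1,T_c)$ with any open subset of $(T_g,T_1)$.
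\end{proof}

Eq.~\eqref{eq:window} also describes the evolution in training time. For a single pattern the window opens when $\theta$ passes $\theta_c=(\sqrt{r_{j-1}}+\sqrt{r_j})^2/\lambda^2$, and it opens at the temperature $\sqrt{\theta_c}\,T_*$. If $T_g^2/T_*^2<\theta_c<1$, the hidden order is born inside the paramagnet, at a positive distance from the glass, as in Fig.~\ref{fig:phase}.

\subsection{One step of backpropagation}

The first program prescribes patterns inside the NN. We now show that a loss on the outputs alone can have the same effect.

\begin{theorem}\label{thm:bp}
For every $\delta\in(0,1/2)$ there is $A_0$ such that the following holds for $A\ge A_0$. Consider the linear NN with $L=2$, $C_1=C_2=C$ and proportions $1:A:4A^2$. Given any $p$ nonempty open intervals in $[\delta T_*,(1-\delta)T_*]$, there are parameters $\eta_\mu,\gamma_\mu$ for $p$ examples such that the step~\eqref{eq:step} is a low-rank update whose ordered set is the union of the intervals. If the intervals lie above $0.99\,T_*$, the step also lowers the loss with high probability.
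\end{theorem}

\begin{proof}
Measure weights and temperatures in units of $\sqrt{CA}$. This leaves Eq.~\eqref{eq:step} unchanged after a rescaling of $\eta_\mu$ and $\gamma_\mu$. With $b=1/A\le1$ we then have
\[
 a_1=1,\quad a_2=4,\quad C_1=C_2=b,\qquad T_g^4=5b,\quad T_*^4=4+b .
\]

We reach the form~\eqref{eq:form} by Gaussian conditioning, as in Ref.~\cite{bolthausen}. Given the data, reveal the vectors $W_1e_\mu$ and orthonormalize them to get $u_\mu$. Next reveal the $W_2u_\mu$, and orthonormalize them against the $f$'s and each other to get $v_\mu$. Finally reveal $W_2^Tv_\mu$ and $W_2^Tf_\mu$, and orthonormalize them against the $u$'s and each other to get $u'_\mu$ and $u''_\mu$. At each stage the newly revealed parts are independent isotropic Gaussian vectors in a subspace of bounded codimension. The law of large numbers therefore gives, up to $o(1)$,
\[
 W_1e_\mu=u_\mu,\qquad W_2u_\mu=2v_\mu,\qquad W_2^Tv_\mu=2u_\mu+\sqrt b\,u'_\mu,\qquad W_2^Tf_\mu=\sqrt b\,u''_\mu .
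\]
The unrevealed parts of the weights can be written as $G_1(1-\Pi_e)$ and $(1-\Pi_{v,f})G_2(1-\Pi_u)$. Here each $\Pi$ projects on the indicated vectors, and $G_1,G_2$ are independent of everything revealed. The frames $(e)$, $(u,u',u'')$ and $(v,f)$ are independent and uniform, since their joint law is invariant under separate rotations of the three layers. The step~\eqref{eq:step} has bounded norm and changes only the matrix elements between frames. So it is a low-rank update, and Eq.~\eqref{eq:form} holds after it. We have $P_1=0$, $Q_1=1$ and $Q_2=0$, while $P_2$ is zero on $u$ and one on $u',u''$.

The Landau form is a sum over examples, so we drop the index $\mu$. Let $x$, $y$, $w\in\R^2$ and $z\in\R^2$ be the coordinates along $e$, $u$, $(u',u'')$ and $(v,f)$. In the last pair of coordinates the residual is $\zeta=(-2,\gamma)$, and the new image of $u$ is $g=(2,0)+\eta\zeta$. The contribution of one example is
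\begin{multline*}
 (1+\beta^2)x^2+(1+4\beta^2)y^2+|w|^2+(1+b\beta^2)|z|^2\\
 -2\beta\big[(1-4\eta)xy+\sqrt b\;w\cdot(z+\eta x\zeta)+y\,g\cdot z\big].
\end{multline*}
Minimizing over $w$ replaces the terms in $w$ by $-b\beta^2|z+\eta x\zeta|^2$. Minimizing next over $z$ leaves
\[
 (1+\beta^2-b\beta^2\eta^2|\zeta|^2)x^2+(1+4\beta^2)y^2-2\beta(1-4\eta)xy-|b\beta^2\eta x\zeta+\beta yg|^2 .
\]
Put $s=T^2$ and $q=4-|g|^2=4-4(1-\eta)^2-\eta^2\gamma^2$. The coefficient of $y^2$ is $1+q/s$, and the determinant of this binary form is $\mathcal P_b(s)/s^3$, where
\begin{equation}\label{eq:cubic}
 \mathcal P_b(s)=\big[s^2+(1-b\eta^2|\zeta|^2)s-b^2\eta^2|\zeta|^2\big](s+q)-\big[(1-4\eta)s+b\eta\,\zeta\cdot g\big]^2 .
\end{equation}
If $q>0$, there is a negative direction exactly when $\mathcal P_b(s)<0$.

We must place two roots of this cubic at the squared endpoints $s_\pm$ of a given interval. For small $b$ these lie in the compact set $[2\delta^2,2-2\delta]$. At $b=0$,
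\[
 \mathcal P_0(s)=s\big[s^2+\big(1+q-(4\eta-1)^2\big)s+q\big],
\]
and the roots are $0,s_-,s_+$ if
\begin{equation}\label{eq:b0}
 q=s_-s_+,\qquad 4\eta-1=\sqrt{(1+s_-)(1+s_+)} .
\end{equation}
These values satisfy $0<q<4$ and $(2+\sqrt q)/4\le\eta<1$. Therefore
\[
 \eta^2\gamma^2=4-q-4(1-\eta)^2\ge4-q-\tfrac14(2-\sqrt q)^2>0 ,
\]
and Eq.~\eqref{eq:b0} has a solution with $\gamma>0$.

For $b>0$ we require the remainder of $\mathcal P_b$ on division by $(s-s_-)(s-s_+)$ to vanish. These are two polynomial equations for $(\eta,\gamma)$, and their Jacobian is invertible at the solution just found. Indeed, $(\eta,\gamma)\mapsto((4\eta-1)^2,q)$ has an invertible Jacobian when $\eta>1/4$ and $\gamma>0$, and multiplication by $s$ is invertible modulo $(s-s_-)(s-s_+)$ because $s_\pm\ne0$. This remains true when $s_-=s_+$. By the implicit function theorem and compactness, there is a solution for all $b$ below a threshold that depends only on $\delta$. It converges to the solution of Eq.~\eqref{eq:b0} as $b\to0$, uniformly in $s_\pm$, so $q$ stays positive.

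The constant term of Eq.~\eqref{eq:cubic} is $O(b^2)$. The third root is therefore $O(b^2)$, and lies below $T_g^2=\sqrt{5b}$ for small $b$. Also $T_g<\delta T_*$ for small $b$. So for $T>T_g$ the example contributes a negative direction exactly when $s_-<T^2<s_+$, and Proposition~\ref{prop:landau} gives the ordered set.

Finally, the squared residual of an example, divided by $\eta$, is $4+\gamma^2+o(1)$ before the step. After the step it is
\[
 4(4\eta-1)^2(1-\eta)^2+\gamma^2\big(1+\eta(4\eta-1)\big)^2+O(\sqrt b)+o(1).
\]
Above $0.99\,T_*$ we have $s_\pm\ge1.96$, so Eq.~\eqref{eq:b0} gives $0.99\le\eta<1$ and $\gamma^2<0.17$. The last display is then less than $3$ for small $b$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have classified the phase diagrams that low-rank training can produce above the glass temperature of a layered spin model. Order at a temperature $T>T_*$ persists on cooling to $T_*^2/T$, or to $T_g$ if that comes first. Any bounded open set of temperatures that respects this rule occurs. The picture of Ref.~\cite{bwg}, with one ordered phase under one melting line, therefore extends all the way to $T_g$ once the true melting temperature has reached $T_*^2/T_g$. For every smaller melting temperature it can fail, and the hidden order can melt and return arbitrarily often.

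We make no claim at or below $T_g$, or for updates that violate Eq.~\eqref{eq:lowrank}. That condition is motivated by the spectra in Ref.~\cite{bwg}, but we have not derived it for those experiments. Our examples use designed data, and the backpropagation example needs a linear NN with growing widths and a large step, which can raise the loss when the windows are far below $T_*$. They do not show that the ReLU and binarized NNs trained on MNIST pass through a re-entrant phase. It would be interesting to know whether backpropagation with small steps can do so. If the updates are of low rank, Theorem~\ref{thm:reflect} confines the search to the stage at which the melting temperature is within about $30\%$ of its initial value, for the widths of Ref.~\cite{bwg}.

\end{document}
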